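# Allocating Cores to a Depth-$h$ DAG Task under Work-Conserving Scheduling: The Best Polynomial-Time Ratio Is $\Theta(\sqrt h)$ Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated scheduling gives a DAG (directed acyclic graph) task the fewest cores on which a response time bound meets its deadline. We ask how many of these cores can be unnecessary. The reference is the least number $m^*$ of identical cores on which every work-conserving schedule meets the deadline, when vertices may be preempted and may finish early. Let $h$ be the largest number of vertices on a path. We show that the optimally computed multi-path bound of He, Guan, Zhao and Lv allocates at most $(h+1)(m^*-1)+1$ cores. For all $h,m^*\ge2$, some series-parallel task attains this number. We then derive a self-sustainable, polynomial-time bound that allocates at most $\lceil(\sqrt{2h}+2)m^*\rceil$ cores, and at most $(2\log_2h+2)m^*$ cores to series-parallel tasks. Unless P = NP, no polynomial-time method achieves the ratio $(\sqrt h-3)/2$ on general DAGs, for any fixed $h\ge25$.

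## I. Introduction

Parallel real-time applications are commonly modeled as DAG tasks. Under federated scheduling [3], each heavy task runs on dedicated cores under an arbitrary work-conserving scheduler. A response time bound decides how many cores the task receives, so the pessimism of the bound is paid for in hardware.

Graham's bound [2] uses the total workload and one longest path. Multi-path bounds [4], [5], [6] use several paths. He, Guan, Zhao and Lv [1] showed that any disjoint paths may be used, and selected the best ones by minimum-cost flow. Their bound dominates the earlier ones. It is also *self-sustainable*: lowering worst-case execution times never raises it.

Dominance orders these bounds, but does not say how far the best of them is from an exact analysis. Response time is a coarse scale for this question, since even Graham's bound is within a factor of two. The number of cores separates them more sharply. Two independent unit vertices with deadline $1+\epsilon$, where $0<\epsilon<1$, need two cores. The multi-path bound asks for two, while Graham's bound asks for $\lceil1/\epsilon\rceil$.

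This paper determines how many cores the optimal multi-path bound can waste, and how much of that waste is avoidable. Let $h$ be the depth of the task. Let $m^*$ be the least number of cores that is safe for all work-conserving schedules, with preemption and early completion allowed. There are three contributions.

- The bound of [1] allocates at most $(h+1)(m^*-1)+1$ cores, and this is tight for all $h,m^*\ge2$ (Section VI).
- A new *segmented bound* dominates it, is self-sustainable, and is computable in polynomial time (Sections IV and V). It allocates at most $\lceil(\sqrt{2h}+2)m^*\rceil$ cores, and at most $(2\log_2h+2)m^*$ to series-parallel tasks (Section VI).
- For every fixed $h\ge25$, achieving the ratio $(\sqrt h-3)/2$ on general DAGs is NP-hard (Section VII).

The results are theoretical, and we report no experiments.

## II. Related Work

The first line of related work derives bounds. The multi-path technique originates in [4] and was developed in [5], [6], [1]. Ueter et al. [6] proved an approximation ratio for their bound. That ratio compares response times and refers to the best schedule. To our knowledge, no earlier polynomial-time bound has a proved guarantee relative to $m^*$ that depends only on the depth.

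Two features of our bound have precedents. Zhao et al. [7] divide a DAG into groups along its longest path. Han et al. [8] maximize a path-dependent bound over all possible critical paths. Our bound also accounts for workload that must already have executed, and we match it with an explicit schedule on fewer cores.

The second line concerns exact analysis. Sun et al. [9] compute the worst-case response time under list scheduling with an SMT solver. Marchetti-Spaccamela et al. [10] prove hardness results for conditional DAGs. Our hardness result uses no conditional branches.

The third line supplies tools. We use Greene's min-max theorem for unions of chains [11], whose connection to minimum-cost flow is due to Frank [12], and McNaughton's wrap-around rule [13]. Our reduction passes through a variant of red-blue set cover [14], which we prove hard by the usual list decoding of Label Cover [15], [16].

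## III. System Model

### A. Task Model

A task is a DAG $G=(V,E)$ in which each vertex has a nonnegative integer WCET (worst-case execution time) $c(v)$. We always add a dummy source $v_{src}$ and a dummy sink $v_{snk}$ of zero WCET. The *depth* $h\ge1$ is the largest number of non-dummy vertices on a path. The *length* $len(G)$ is the largest total WCET of a path.

Let $des(u)$ be the set of descendants of $u$, excluding $u$. We write $u\prec v$ for $v\in des(u)$. A *generalized path* is a chain of the order $\prec$.

The task is *series-parallel* if $\prec$ is built from single vertices by series and parallel composition. Nested fork-join tasks are examples. Equivalently [17], there are no four vertices $y,x,u,u'$ whose only relations are
$$y\prec x,\qquad u\prec x,\qquad u\prec u'. \tag{1}$$

### B. Scheduling Model

The task runs on $m$ identical cores in continuous time, starting at time $0$. A vertex is *eligible* when it is unfinished and all its predecessors have finished. Its execution time may be any value in $[0,c(v)]$. A vertex with execution time zero finishes as soon as its predecessors have. Finitely many preemptions and migrations are allowed.

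A time point is *full* if all cores are busy. Every execution sequence is *work-conserving*: at a non-full time, all eligible vertices execute. We write $f(v)$ for the finish time of $v$ and $run(t)$ for the set of vertices executing at time $t$. The *worst-case response time* $R(G,m)$ is the supremum of $f(v_{snk})$ over all execution sequences.

### C. Core Allocation

A bound $B$ is *safe* if $B(G,m)\ge R(G,m)$ always holds. For a deadline $D\ge len(G)$, define
$$m^*=\min\{m:R(G,m)\le D\},\qquad m_B=\min\{m:B(G,m)\le D\}.$$

**Definition 1 (Uncovered Volume).** For $U\subseteq V$, weights $w\ge0$ on $U$ and an integer $k\ge0$, let $unc_k(U,w)$ be the least total weight of $U$ left outside a union of at most $k$ generalized paths.

These paths can be made disjoint by deleting repeated vertices. The optimally computed bound of [1] can therefore be stated as follows.

**Theorem 1 (Adapted from Theorem 1 and Algorithm 1 of [1]).** The following bound is safe:
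$$MP(G,m)=\min_{0\le j\le m-1}\left\{len(G)+\frac{unc_{j+1}(V,c)}{m-j}\right\}. \tag{2}$$

## IV. The Segmented Bound

Bound (2) allows any incomparable vertices to interfere together. However, an eligible vertex makes progress whenever a core is idle. Workload that becomes eligible early may thus be gone before later workload arrives. The new bound uses this fact.

### A. The Definition

For $u\prec x$, let $d(u,x)$ be the largest total WCET of the interior vertices of a path from $u$ to $x$.

**Definition 2 (Segment and Residual WCET).** For $u\prec v$, the *segment* between $u$ and $v$ is
$$Z(u,v)=des(u)\setminus(des(v)\cup\{v\}).$$
For $x\in des(u)$ and $t\ge0$, the *residual WCET* of $x$ is
$$c_{u,t}(x)=\min\{c(x),\ (d(u,x)+c(x)-t)^+\},$$
where $z^+=\max\{z,0\}$.

Thus $c_{u,t}$ is what remains after $des(u)$ has run by itself for time $t$ on unlimited cores.

**Example 1.** Let the source have successors $v_1,x,y$ with WCETs $4,3,5$, and let $v_1$ have a successor $v_2$. Then $Z(v_{src},v_2)=\{v_1,x,y\}$ and $d(v_{src},v_2)=4$. At $t=4$, the residual WCETs of $v_1,x,y$ are $0,0,1$.

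**Definition 3 (Segmented Length).** For an integer $k\ge0$, a real $a>0$ and $u\prec v$, let
$$\omega_{k,a}(u,v)=c(v)+\max_{0\le t\le d(u,v)}\left\{t+\frac{unc_k(Z(u,v),c_{u,t})}{a}\right\}. \tag{3}$$
The *segmented length* $\Lambda(k,a)$ is the maximum of $\sum_i\omega_{k,a}(v_{i-1},v_i)$ over all generalized paths $v_{src}=v_0\prec\dots\prec v_r=v_{snk}$.

Let $p=\lceil\sqrt{2h}\rceil$ and $s=\lfloor\log_2h\rfloor+1$. Every task has the *parameter pair*
$$(\alpha,\beta)=\left(\frac{p+1}{2},\ 1+\frac hp\right). \tag{4}$$
A series-parallel task also has the parameter pair
$$(\alpha,\beta)=(s,s). \tag{5}$$

### B. The Analysis

Fix $k$, $a$ and an execution sequence on $m$ cores. Let $F$ and $N$ be the amounts of full and non-full time before the sink finishes. The response time is $N+F$.

Let $(u_0,\dots,u_{n+1})$ be a *critical path*: $u_0=v_{src}$, $u_{n+1}=v_{snk}$, and $u_{i-1}$ is a last-finishing predecessor of $u_i$. Then $n\le h$, and $u_i$ is eligible exactly during $[f(u_{i-1}),f(u_i))$.

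For $0\le q<r\le n+1$, call the index interval $(q,r]$ *admissible* if $q=0$, or $r=q+1$, or $G$ is series-parallel.

**Lemma 1.** Let $(q,r]$ be admissible, and let $\tau$ be the amount of non-full time in $[f(u_q),f(u_{r-1}))$. Then $\tau\le d(u_q,u_r)$. Moreover, from time $f(u_{r-1})$ on, each $x\in Z(u_q,u_r)$ executes for at most $c_{u_q,\tau}(x)$.

*Proof.* At each time counted by $\tau$, one of $u_{q+1},\dots,u_{r-1}$ executes. This gives the first claim.

The second claim is immediate if $r=q+1$, since then $\tau=0$. It is also immediate if $f(x)\le f(u_{r-1})$. In the remaining cases we find a generalized path in $des(u_q)$ that ends at $x$ and has an eligible vertex throughout $[f(u_q),f(x))$.

Such a path executes at every time counted by $\tau$. Its vertices other than $x$ have total WCET at most $d(u_q,x)$. So $x$ executes for at least $\tau-d(u_q,x)$ before $f(u_{r-1})$, which proves the claim.

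If $q=0$, we obtain the path by following last-finishing predecessors back from $x$.

Now let $G$ be series-parallel. Let $g$ be the least index with $x\notin des(u_g)$, so $q<g\le r$. We have $x\ne u_g$, because $x\ne u_r$ and $f(x)>f(u_{r-1})$. Consider an ancestor $y$ of $x$ with $f(y)>f(u_{g-1})$.

- Neither $x$ nor $y$ is an ancestor of $u_g$, since those ancestors finish by $f(u_{g-1})$.
- Neither lies in $des(u_g)\cup\{u_g\}$, since $x$ does not.
- The vertex $y$ is neither $u_{g-1}$ nor an ancestor of it.

If $y\notin des(u_{g-1})$, then $y,x,u_{g-1},u_g$ form the forbidden pattern (1). Hence $y\in des(u_{g-1})$.

Follow last-finishing predecessors back from $x$ as long as they finish after $f(u_{g-1})$. This gives a path in $des(u_{g-1})$ with an eligible vertex throughout $[f(u_{g-1}),f(x))$. Prepending $u_{q+1},\dots,u_{g-1}$ gives the required generalized path. ∎

For an index interval $I=(q,r]$, define the *overflow*
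$$o_t(I)=\begin{cases}\big(|run(t)\cap Z(u_q,u_r)|-k\big)^+ & \text{if } t\ge f(u_{r-1}),\\ 0&\text{otherwise,}\end{cases}\qquad o(I)=\int o_t(I)\,dt.$$

**Lemma 2.** For every family $\mathcal I$ of disjoint admissible intervals,
$$\sum_{I\in\mathcal I}o(I)\le a\,(\Lambda(k,a)-N).$$
In particular, $\Lambda(k,a)\ge N$.

*Proof.* Add unit intervals until $\mathcal I$ partitions $(0,n+1]$. Take $I=(q,r]\in\mathcal I$, with $\tau$ as in Lemma 1.

Choose $k$ generalized paths attaining $unc_k(Z(u_q,u_r),c_{u_q,\tau})$. At any time, at most $k$ executing vertices lie on them. So at least $o_t(I)$ uncovered vertices of the segment execute at time $t$. By Lemma 1,
$$o(I)\le unc_k(Z(u_q,u_r),c_{u_q,\tau}).$$
The amount $N_I$ of non-full time in $[f(u_q),f(u_r))$ is at most $\tau+c(u_r)$. Since $\tau\le d(u_q,u_r)$, equation (3) gives
$$N_I+o(I)/a\le\omega_{k,a}(u_q,u_r).$$
Summing over the partition proves the lemma. ∎

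**Theorem 2.** Let $(\alpha,\beta)$ be a parameter pair of $G$, and let $k\ge0$ be an integer with
$$a:=\frac{m-1-\alpha k}{\beta}>0. \tag{6}$$
Then $R(G,m)\le\Lambda(k,a)$.

*Proof.* Write $\Lambda=\Lambda(k,a)$. Let $t\in[f(u_{i-1}),f(u_i))$ be a full time. Here $i\le n$, since the sink has zero WCET. Let $\mathcal Q$ be any partition of $(0,i]$ into intervals.

Every $x\in run(t)\setminus\{u_i\}$ lies in $des(u_0)\setminus des(u_i)$ and is none of $u_0,\dots,u_i$. Therefore $x\in Z(u_q,u_r)$ for the first $(q,r]\in\mathcal Q$ with $x\notin des(u_r)$. It follows that
$$m-1\le k|\mathcal Q|+\sum_{I\in\mathcal Q}o_t(I). \tag{7}$$

**Pair (4).** For $b=0,\dots,p-1$, apply (7) to the prefix $(0,i-b]$ followed by $b$ unit intervals. If $b\ge i$, use $i$ unit intervals instead. Each partition has at most $b+1$ parts, and the prefixes used are distinct. Averaging over $b$ gives
$$m-1-\alpha k\le\frac1p\sum_{r=1}^{n}o_t((0,r])+\sum_{r=1}^{n}o_t((r-1,r]).$$
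Integrate over the full times. Apply Lemma 2 to each prefix separately, and once to the family of unit intervals. We obtain
$$a\beta F\le\left(\frac np+1\right)a(\Lambda-N)\le a\beta(\Lambda-N).$$

**Pair (5).** Say that an interval $(b2^l,(b+1)2^l]\subseteq(0,n]$, with $b$ an integer, has *level* $l$. Since $i<2^s$, the binary expansion of $i$ partitions $(0,i]$ into at most $s$ intervals of levels $0,\dots,s-1$. By (7),
$$m-1-sk\le\sum_{l=0}^{s-1}\ \sum_{I\text{ of level }l}o_t(I).$$
The intervals of one level are disjoint and admissible. Integrating and applying Lemma 2 to each level again gives $a\beta F\le a\beta(\Lambda-N)$.

In both cases, $N+F\le\Lambda$. ∎

**Definition 4 (Segmented Bound).** $SB(G,m)$ is the minimum of $MP(G,m)$ and all bounds of Theorem 2 with $0\le k\le|V|$.

By Theorems 1 and 2, $SB$ is safe. It dominates $MP$ by construction.

## V. Computation and Sustainability of the Bound

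**Theorem 3.** $SB(G,m)$ can be computed in polynomial time.

*Proof.* Pattern (1) can be tested in polynomial time, and $MP$ is computed in [1]. There are $O(|V|)$ choices of $(k,a)$. For each, $\Lambda(k,a)$ is the length of a longest path in the transitive closure of $G$, with edge weights (3). It remains to compute one such weight.

Let $U=Z(u,v)$. We use the flow network of [1], with one extra edge:

1. Each $x\in U$ gives an edge $(x^{in},x^{out})$ of capacity $1$ and cost $-w(x)$.
2. Edges of capacity $1$ and cost $0$ lead from a source to each $x^{in}$, from each $x^{out}$ to a sink, and from $x^{out}$ to $y^{in}$ whenever $x\prec y$.
3. A direct source-sink edge has capacity $k$ and cost $0$.

Integral flows of amount $k$ correspond to families of at most $k$ disjoint generalized paths in $U$. By flow integrality, $unc_k(U,w)$ equals $\sum_{x\in U}w(x)$ plus the minimum cost. By linear programming duality, it is the value of a maximization program whose objective and constraints are jointly linear in $w$ and the dual variables.

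The points $d(u,x)$ and $d(u,x)+c(x)$, for $x\in U$, cut $[0,d(u,v)]$ into $O(|V|)$ intervals. On each interval, $w=c_{u,t}$ is affine in $t$. So maximizing over $t$ and the dual variables together is one linear program of polynomial size. The best of these programs gives (3). ∎

**Theorem 4.** $SB(G,m)$ does not increase when WCETs decrease.

*Proof.* The depth, the segments and the parameter pairs do not depend on WCETs. Lowering WCETs cannot increase $len(G)$, $d(u,x)$ or $c_{u,t}(x)$, and it can only shrink the range of $t$ in (3). Finally, $unc_k(U,w)$ is a minimum of sums of weights, so it is monotone in $w$. Hence no term in Definition 4 increases. ∎

## VI. The Number of Cores Allocated by Multi-Path Bounds

To compare a bound with $m^*$, we need execution sequences that are provably slow. We construct them first.

### A. A Lower Bound on the Worst-Case Response Time

We build sequences by two operations.

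**Stages.** Let $U$ be a nonempty set of eligible vertices, each with remaining WCET at least $z$. A *stage* executes each of them for exactly $z$.

- If $|U|\ge m$, McNaughton's rule [13] does this in time $z|U|/m$ with all cores busy.
- If $|U|<m$, we require $U$ to contain all eligible vertices, and run them in parallel.

In both cases the stage is work-conserving and lasts at least $z$.

**Termination.** We may declare any eligible vertex finished, even while it waits. To see that this is legal, set each execution time to the amount actually received. Some finish times then move from $f(v)$ to an earlier $f'(v)$. A vertex waits only at full times. So, by induction in topological order, every time in $[f'(v),f(v))$ is full. The eligible set at each non-full time is therefore unchanged. The response time is also unchanged, as it is the end of the last execution.

We also use Greene's theorem [11], in the following form. In a finite partial order, the least number of elements outside a union of $k$ chains equals the maximum of $\sum_C(|C|-k)^+$ over all partitions into antichains $C$.

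**Lemma 3.** Consider a partial execution sequence on $m$ cores. Let $U$ be a set that contains every unfinished ancestor of its members. Let $w$ be the remaining WCETs on $U$, assumed rational and taken as zero for finished vertices. Then the sequence can be continued so that all cores execute vertices of $U$ for time at least $unc_{m-1}(U,w)/m$, after which $U$ is finished.

*Proof.* Put $k=m-1$ and choose $z>0$ dividing all the weights. Replace each $x\in U$ by a chain of $w(x)/z$ *pieces*. Order the pieces of different vertices by $\prec$. The vertices met by a chain of pieces form a generalized path. So any $k$ chains miss at least $unc_k(U,w)/z$ pieces.

By Greene's theorem, there are disjoint antichains, say $b$ of them, whose union $Q$ satisfies
$$|Q|-bk\ge unc_k(U,w)/z.$$
No chain in $Q$ has more than $b$ elements. Repeatedly removing all minimal elements therefore splits $Q$ into antichains $Q_1,\dots,Q_b$, some possibly empty. Those of size at most $k$ hold at most $bk$ pieces in total. So those of size at least $m$ hold at least $unc_k(U,w)/z$ pieces.

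Process the latter in order. For $Q_i$, first terminate all unfinished ancestors of its vertices, in topological order. No such ancestor has a piece in $Q_i,\dots,Q_b$, because the pieces of $Q_i$ are minimal among those. Then run a stage on the vertices of $Q_i$. It keeps all cores busy for $z|Q_i|/m$.

The stages together last at least $unc_k(U,w)/m$. Finally, terminate the rest of $U$. ∎

**Lemma 4.** $\Lambda(m-1,m)\le R(G,m)$.

*Proof.* Fix a generalized path from source to sink. For each consecutive pair $(u,v)$ on it, fix $t\in[0,d(u,v)]$. By continuity, it suffices to consider rational $t$.

We handle the pairs in order. Before $(u,v)$ is handled, every vertex outside $des(u)$ has finished, and no vertex of $des(u)$ has been executed or terminated. We take three steps.

1. On unlimited cores, each $x\in des(u)$ would run during $[d(u,x),d(u,x)+c(x))$. Between consecutive endpoints of these intervals, the running set is constant and equals the eligible set. Reproduce the part $[0,t]$ of that schedule by stages. This takes time at least $t$ and leaves the WCETs $c_{u,t}$. Since $t\le d(u,v)$, neither $v$ nor any descendant of $v$ executes.
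2. Apply Lemma 3 to $Z(u,v)$, which contains all unfinished ancestors of its members. This takes time at least $unc_{m-1}(Z(u,v),c_{u,t})/m$.
3. If $c(v)>0$, then $v$ is now the only eligible vertex. Run it for $c(v)$.

The invariant now holds for $v$. Adding the durations over all pairs proves the lemma. ∎

### B. The Optimal Multi-Path Bound

**Theorem 5.** For every task of depth $h$ and every deadline $D\ge len(G)$,
$$m_{MP}\le(h+1)(m^*-1)+1.$$
For all $h\ge2$ and $m^*\ge2$, equality holds for some series-parallel task.

*Proof.* **Upper bound.** Put $m=m^*$ and $k=m-1$. Let $(v_0,\dots,v_{n+1})$ be a longest path from source to sink. The segments $Z_g=Z(v_{g-1},v_g)$ partition the vertices off this path. The segment $Z_{n+1}$ has zero total WCET, since otherwise a longer path would exist.

Take the longest path together with $k$ optimal generalized paths in each of $Z_1,\dots,Z_n$. Since $n\le h$,
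$$unc_{hk+1}(V,c)\le\sum_{g=1}^n unc_k(Z_g,c).$$
Now use $j=hk$ in (2), $t=0$ in (3), and Lemma 4:
$$MP(G,hk+m)\le len(G)+\frac1m\sum_{g=1}^n unc_k(Z_g,c)\le\Lambda(m-1,m)\le R(G,m)\le D.$$
Finally, $hk+m=(h+1)(m-1)+1$.

**Tightness.** Given $h,m\ge2$, put
$$M=(h+1)(m-1),\qquad n=mM+1,\qquad \ell=Mn,\qquad W=h(m-1)\ell+n.$$
The task has three kinds of vertices.

- A *spine* $v_1\to\dots\to v_h$ follows $v_0=v_{src}$. Each spine vertex has WCET $2W$.
- For each $g\in[1,h]$, group $g$ contains $m-1$ *side* vertices of WCET $\ell$, all successors of $v_{g-1}$.
- Group $1$ also contains $n$ *small* vertices of WCET $1$, each a successor of all side vertices of that group.

This task is series-parallel, with depth $h$ and length $2hW$. The groups have total WCET $W$. Set $D=2hW+n/m$.

We first show that $R(G,m)\le D$. If some spine vertex executes for at most $W$, then the total work, and hence the response time, is at most $2hW$.

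Otherwise every $v_g$ executes for more than $W$. While it executes and group $g$ is unfinished, another core executes a non-spine vertex. So group $g$ finishes before $v_g$ does. Thus $v_g$ waits only while $m$ vertices of group $g$ execute, and these must all be small. The spine waits for at most $n/m$ in total, as required.

Now consider (2) on $m'\le M$ cores, with any $j+1\le m'$ generalized paths. If a spine or side vertex is uncovered, the fraction in (2) is at least $\ell/M>n/m$.

Otherwise $j\ge h(m-1)$, since $v_h$ and the side vertices are pairwise incomparable. Then $m'-j\le m-1$. At least $n-M$ small vertices are uncovered, so the fraction is at least $(n-M)/(m-1)$. This exceeds $n/m$ because $n>mM$.

Hence $m_{MP}\ge M+1$ and $m^*\le m$. The upper bound forces equality in both. ∎

### C. The Segmented Bound

**Theorem 6.** For every task of depth $h$ and every deadline $D\ge len(G)$,
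$$m_{SB}\le\left\lceil(\sqrt{2h}+2)\,m^*\right\rceil.$$
If the task is series-parallel, then also $m_{SB}\le(2\lfloor\log_2h\rfloor+2)\,m^*$.

*Proof.* Put $m=m^*$. We have $m\le|V|$, since no vertex waits on $|V|$ cores. For a parameter pair $(\alpha,\beta)$, take $M=\lceil(\alpha+\beta)m\rceil$ cores and $k=m-1$. As $\alpha\ge1$, the value in (6) is
$$a=\frac{M-1-\alpha(m-1)}{\beta}\ge m.$$
Since $\Lambda$ is non-increasing in $a$, Lemma 4 gives
$$SB(G,M)\le\Lambda(m-1,m)\le R(G,m)\le D.$$
For pair (4), $\alpha+\beta=p/2+h/p+3/2\le\sqrt{2h}+2$. For pair (5), $\alpha+\beta=2s$. ∎

**Superior Case.** Take the task from Theorem 5 with $h=63$ and $m^*=2$. The optimal multi-path bound allocates $65$ cores. With pair (5), $k=1$ and $19$ cores, equation (6) gives $a=(19-1-6)/6=2$. So the segmented bound allocates at most $19$ cores.

## VII. The Hardness of Core Allocation

This section shows that, unless P = NP, the order $\sqrt h$ in Theorem 6 is the best possible for general DAGs.

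### A. The Separation Problem

An instance consists of a finite set $J$ and a list of pairs $(A_i,B_i)$, $1\le i\le n$, of subsets of $J$. A set $S\subseteq J$ *separates* pair $i$ if $S\cap A_i\ne\varnothing$ and $S\cap B_i=\varnothing$.

**Lemma 5.** Fix $\eta$ such that $1/\eta\ge3$ is an integer. It is NP-hard to distinguish the following cases.

- **Yes:** some set separates at least $(1-\eta)n$ pairs.
- **No:** every set separates at most $\eta n$ pairs.

*Proof.* A Label Cover instance is a bipartite graph with a relation $\Pi_e\subseteq\Sigma\times\Sigma$ on each edge $e$. A labeling of the vertices satisfies $e$ if the labels of its endpoints form a pair in $\Pi_e$. By [15], [16], for every $\delta>0$ there is a fixed alphabet $\Sigma$ for which it is NP-hard to distinguish two cases: some labeling satisfies all edges, or every labeling satisfies at most a $\delta$ fraction.

Take $\delta=\eta^7/8$. Add unused labels so that $b=\eta|\Sigma|$ is an integer.

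Let $J$ consist of the triples $(e,\sigma,\sigma')$ with $(\sigma,\sigma')\in\Pi_e$. Such a triple *assigns* $\sigma$ and $\sigma'$ to the two endpoints of $e$. A *probe* consists of an edge, one of its endpoints $z$, and a label $\sigma$. It *blocks* every triple in $J$ that assigns $\sigma$ to $z$.

For each edge $e$ and each sequence of $b$ probes, list one pair $(A,B)$. Here $A$ contains the triples of $e$, and $B$ contains all triples blocked by those probes. The list has polynomial length.

Suppose a labeling satisfies all edges. Let $S$ contain its triple for each edge. Then $S$ meets every $A$. A random probe blocks a member of $S$ with probability $1/|\Sigma|$. So $S$ meets $B$ for at most an $\eta$ fraction of the pairs.

Conversely, suppose $S$ separates more than an $\eta$ fraction of the pairs. Let $L(z)$ be the set of labels that members of $S$ assign to $z$. Let $\mu$ be the mean of $|L(z)|$ over a random endpoint of a random edge. Then
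$$\eta<(1-\mu/|\Sigma|)^b\le \exp(-\eta\mu),$$
so $\mu<\eta^{-2}$. By Markov's inequality, at most an $\eta/2$ fraction of the edges $zz'$ have $|L(z)|+|L(z')|>4\eta^{-3}$.

More than an $\eta$ fraction of the edges have a triple in $S$. So more than an $\eta/2$ fraction have a triple in $S$ and satisfy $|L(z)||L(z')|\le4\eta^{-6}$. Choose each label independently and uniformly from $L(z)$, or arbitrarily if $L(z)$ is empty. The expected fraction of satisfied edges exceeds $\eta^7/8=\delta$. ∎

### B. The Reduction

Fix $h\ge25$. Let $K$ be the largest integer with $K(K+1)\le h$, and put
$$H=K(K+1),\qquad T=3H,\qquad \eta=\frac1{2KH}.$$
Take an instance of Lemma 5 with $J\neq\varnothing$. Repeat its whole list until $n\ge K|J|$. Construct a task as follows.

1. **Add chains.** For each $j\in J$, add a path $x_{j,1}\to\dots\to x_{j,H}$ of vertices with WCET $T$. For $t\le0$, let $x_{j,t}$ denote the source.
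2. **Add leaves.** For each pair $i$ and each integer $t\in[0,H-1]$, add a *leaf* $y_{i,t}$ with WCET $1$.
3. **Connect leaves.** The predecessors of $y_{i,t}$ are
$$x_{j,t}\ \ (j\in B_i),\qquad x_{j,t-K}\ \ (j\in J),\qquad x_{j,K\lfloor t/K\rfloor}\ \ (j\in A_i).$$
4. **Set the deadline.** Let $D=HT+K+1$.

The task has depth $H\le h$ and length $HT$.

The chains in $B_i$ release the leaves of pair $i$ one at a time. If these chains finish early while a chain in $A_i$ runs for its WCETs, the leaves arrive in batches of $K$. Producing batches for many pairs requires a set of slow chains that separates many pairs.

### C. The Correctness

**Lemma 6.** In the Yes case, $R(G,M)>D$ for every $M\le(K-1)n$.

*Proof.* Let $S$ separate at least $(1-\eta)n$ pairs. Give execution time zero to the chains outside $S$ and to the leaves of unseparated pairs. All other vertices execute for their WCETs.

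Let *layer* $t$ be $\{x_{j,t}:j\in S\}$. Let *batch* $b$ consist of the leaves $y_{i,t}$ with pair $i$ separated and $\lfloor t/K\rfloor=b$. Batch $0$ is eligible at time $0$. For $b\ge1$, batch $b$ is eligible once layer $bK$ has finished, and none of its leaves is eligible before that layer starts.

For $b=0,\dots,K$, run one stage for batch $b$, followed by one stage for each of the layers $bK+1,\dots,(b+1)K$. A batch has at least $(1-\eta)nK>(K-1)n\ge M$ leaves, so its stage lasts more than $1$. Each layer is the whole eligible set when its stage starts, and that stage lasts at least $T$. The response time exceeds $(K+1)(1+KT)=D$. ∎

**Lemma 7.** In the No case, $R(G,2n+|J|)\le D$.

*Proof.* Fix an execution sequence, with $F$ units of full time and $N$ units of non-full time. Let $\varphi(v)$ be the amount of non-full time before $f(v)$. Eligible vertices execute at all non-full times, so
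$$\varphi(v)\le c(v)+\max_{(u,v)\in E}\varphi(u). \tag{8}$$
In particular, $N\le HT$.

At most $|J|$ chain vertices execute at once, so at least $2n$ leaves execute at every full time. There are $nH$ leaves, hence $F\le H/2$. If $N+F\le HT$, we are done. We may therefore assume $N\ge HT-H/2$.

For $0\le t\le H$, define
$$\pi_i(t)=\max\big(\{\varphi(x_{j,t}):j\in B_i\}\cup\{\varphi(x_{j,t-K}):j\in J\}\big).$$
Then $\pi_i(0)=0$, and (8) gives
$$0\le\pi_i(t+1)-\pi_i(t)\le T,\qquad \pi_i(H)\ge N-KT. \tag{9}$$
For the last inequality, every chain vertex has $\varphi\le\pi_i(H)+KT$, and every leaf has $\varphi\le\pi_i(H)+(K-1)T+1$.

Let $\rho_i(t)$ be the largest value of $\varphi$ on the predecessors of $y_{i,t}$, so $\rho_i(t)\ge\pi_i(t)$. Call this leaf *regular* if $\rho_i(t)+1<\pi_i(t+1)$.

**Step 1: at most $n$ regular leaves are eligible at once.** If $y_{i,t}$ is regular, then (8) gives $\varphi(y_{i,t})<\pi_i(t')$ for every $t'>t$. So it finishes before $y_{i,t'}$ becomes eligible. Each pair thus has at most one eligible regular leaf.

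**Step 2: the sets $A_i$ cause little delay.** We claim that
$$\sum_{i,t}\big(\rho_i(t)-\pi_i(t)\big)\le nT/2. \tag{10}$$
Fix $\tau\in[0,N)$, and put $S_t=\{j:\varphi(x_{j,t})>\tau\}$. These sets grow with $t$.

Suppose $\pi_i(t)\le\tau<\rho_i(t)$. The first inequality gives $S_t\cap B_i=\varnothing$ and $S_{t-K}=\varnothing$. The second then gives some $j\in A_i$ with $j\in S_{K\lfloor t/K\rfloor}\subseteq S_t$. So $S_t$ separates pair $i$.

At most $K$ values of $t$ have $S_{t-K}$ empty and $S_t$ nonempty. For each of them, $S_t$ separates at most $\eta n$ pairs. Hence $\tau$ lies in at most $K\eta n$ of the intervals $[\pi_i(t),\rho_i(t))$. Integrating over $\tau$ bounds the left side of (10) by $K\eta nHT=nT/2$.

**Step 3: few leaves are irregular.** Let $r$ be the number of regular leaves. For an irregular leaf,
$$\pi_i(t+1)-\pi_i(t)\le1+\rho_i(t)-\pi_i(t).$$
Sum the increments of $\pi_i$ over all leaves, and use (9) and (10):
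$$n\left(HT-\frac H2-KT\right)\le\sum_i\pi_i(H)\le rT+nH+\frac{nT}2.$$
Since $T=3H$, this gives $r\ge n(H-K-1)$. So at most $n(K+1)$ leaves are irregular.

By Step 1, at least $n$ irregular leaves execute at every full time. Therefore $F\le K+1$, and $N+F\le D$. ∎

**Theorem 7.** Fix $h\ge25$. Unless P = NP, no polynomial-time algorithm can output, for every task of depth at most $h$ and every deadline $D\ge len(G)$, a number $M$ with
$$m^*\le M\le\frac{\sqrt h-3}{2}\,m^*.$$
In particular, no safe bound computable in polynomial time achieves this ratio.

*Proof.* In the Yes case, Lemma 6 gives $M\ge m^*>(K-1)n$.

In the No case, Lemma 7 gives $m^*\le2n+|J|\le(2+1/K)n$. By the choice of $K$, we have $h<(K+1)(K+2)<(K+3/2)^2$. Hence
$$M<\left(\frac K2-\frac34\right)\left(2+\frac1K\right)n<(K-1)n.$$
The algorithm would therefore distinguish the two cases of Lemma 5. ∎

## VIII. Conclusion

We measured response time bounds by the number of cores they allocate, relative to the least number that is safe for all work-conserving schedules. Table I summarizes the results.

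**Table I. Worst-Case Ratio of Allocated Cores to $m^*$ at Depth $h\ge2$**

| Method | General DAGs | Series-parallel DAGs |
|---|---|---|
| Graham's bound | unbounded | unbounded |
| Optimal multi-path bound [1] | supremum $h+1$ | supremum $h+1$ |
| Segmented bound | at most $\sqrt{2h}+2$, before rounding up | at most $2\log_2h+2$ |
| Any polynomial-time method, if P ≠ NP and $h\ge25$ | more than $(\sqrt h-3)/2$ | open |

For general DAGs, the upper and lower ratios differ asymptotically by a factor $2\sqrt2$. We do not know whether series-parallel tasks admit a constant ratio.

The segmented bound is also safe for non-preemptive work-conserving schedulers. However, the proof of Lemma 4 uses preemption. We therefore claim no ratio against the possibly smaller number of cores that suffices when preemption is forbidden.
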